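\documentclass[letterpaper, 10 pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Not}{Notation}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Ex}{Example}

\title{\LARGE \bf Convergence of Policy Iteration beyond the Rate of Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration for deterministic nonlinear systems with an undiscounted infinite-horizon cost is known to converge, and to be no slower than value iteration. This study proves a strictly better rate. The dynamics and the cost are assumed to be twice continuously differentiable near the origin, with a nondegenerate, controllable and invertible linear-quadratic approximation. They may be discontinuous elsewhere, and no regularity is required of any policy. The error of policy iteration is bounded by a binomial average of errors that value iteration attains at later iterations. The result is a uniform geometric bound for all admissible initial policies, exponentially smaller than the sharp bound for value iteration. Examples show that neither controllability nor invertibility can be dropped, and that the convergence need not be superlinear. Finally, a long look-ahead is shown to double the exponent of the known rate for multi-step look-ahead policy iteration, and the doubling is shown to be sharp.
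\end{abstract}

\section{Introduction}
The subject of this study is the speed of policy iteration (PI), which together with value iteration (VI) underlies most of adaptive dynamic programming (ADP).

For deterministic systems with undiscounted costs, the value functions $V^i$ of PI decrease to the optimal value function $V^*$ \cite{Liu}, \cite{Heydari}, \cite{Bertsekas15}. Heydari \cite{Heydari} also showed that $V^i\le W^i$, where $W^i$ denotes VI started from $V^0$, and remarked that this comparison is likely to be conservative. The closest later result is that of Granzotto et al.\ \cite[Theorem 2]{Granzotto}, who derived uniform convergence from the estimate
\begin{equation}
V^i(x)-V^*(x)\le (V^0-V^*)(x_i^*), \label{known}
\end{equation}
where $(x_k^*)$ is an optimal trajectory from $x$. A discounted version appears in \cite{deBrusse}. Since $W^i$ also satisfies (\ref{known}), these bounds do not separate the two schemes.

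Faster rates follow from the interpretation of PI as Newton's method \cite{Puterman}. They are available for linear-quadratic problems with linear policies \cite{Hewer}, for finite or discretized models \cite{Santos}, \cite{Gargiani}, and in the presence of diffusion \cite{Gomes}. Those arguments do not cover the setting of \cite{Heydari}, in which the state space is a continuum and every iterate may be discontinuous.

Here a strict improvement is obtained in that setting, under additional assumptions that concern only the data near the origin. Let $\rho$ be the spectral radius of the linearized optimal closed loop. The worst-case rate of VI, and of (\ref{known}), is $\rho^2$. It is proved that
$$
V^i(x)-V^*(x)\le C\theta^i|x_i^*|^2 \qquad\text{and}\qquad V^i(x)-V^*(x)\le C(\theta\rho^2)^i
$$
on the domain of interest for all large $i$, with an explicit $\theta<1$ and with constants independent of the initial policy (Theorems \ref{ThmBin} and \ref{ThmRate}). Moreover, from each admissible initial policy the rate of PI is strictly smaller than that of VI, unless both are zero (Theorem \ref{ThmComp}). For PI with an $\ell$-step look-ahead, the comparison with VI gives the rate $\rho^{2\ell}$. This is improved for every $\ell$, and to $\rho^{4\ell-o(\ell)}$ for large $\ell$, with a matching lower bound (Theorems \ref{ThmML} and \ref{ThmLow}).

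\section{Problem Formulation}
Consider the system and the cost function
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k).
\end{equation}
The state lies in $\mathcal X\subset\mathbb R^n$. The control is taken from a nonempty set $\mathcal U(x)\subset\mathbb R^m$ such that $f(x,u)\in\mathcal X$ for $u\in\mathcal U(x)$. The utility $U$ is nonnegative, $f(0,0)=0$, and $U(0,0)=0$. The domain of interest $\Omega\subset\mathcal X$ is a compact neighborhood of the origin.

\begin{Not}
The infimum of $J$ over the trajectories from $x$ is $V^*(x)$, and the cost of a policy $h$ is $V_h(x)$. The Euclidean norm is $|\cdot|$, and $\|g\|:=\sup_\Omega|g|$. The letter $C$ stands for constants that may change from line to line.
\end{Not}

\begin{Def}
A policy $h$ is admissible if $V_h$ is finite on $\mathcal X$, bounded on $\Omega$, and zero at the origin.
\end{Def}

With $\mathcal X=\Omega$, this includes the policies that are admissible in the sense of \cite{Heydari}.

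\begin{Assumption}\label{A1}
An admissible policy exists.
\end{Assumption}

\begin{Assumption}\label{A2}
(a) For each $\epsilon>0$ there is $\delta>0$ such that every trajectory with $|x_0|<\delta$ and $J<\delta$ has $|x_k|+|u_k|<\epsilon$ for all $k$. (b) For each $\epsilon,\bar J>0$ there is $L$ such that every trajectory with $x_0\in\Omega$ and $J\le\bar J$ has $|x_k|<\epsilon$ for some $k\le L$.
\end{Assumption}

Assumption \ref{A2} holds if $U$ is bounded away from zero outside each neighborhood of the origin. It also holds if the feasible pairs $(x,u)$ form a compact set, $f$ and $U$ are continuous, and only the zero trajectory has zero cost, which is the purpose of \cite[Assumption 2]{Heydari}. Indeed, a failure of (a) or (b) would then produce a nonzero trajectory of zero cost, by shifting time and passing to a subsequence.

\begin{Assumption}\label{A3}
All pairs $(x,u)$ near the origin are feasible, and $f$ and $U$ are of class $C^2$ there. The linear part of $f$ is $Ax+Bu$, and the quadratic part of $U$ is
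$$U_2(x,u)=|Hx|^2+(u-K_0x)^TR(u-K_0x),$$
where $R\succ0$ and $(H,A+BK_0)$ is detectable.
\end{Assumption}

\begin{Assumption}\label{A4}
The pair $(A,B)$ is controllable and $A+BK_0$ is invertible.
\end{Assumption}

If $U_2$ has no cross term, then $K_0=0$. Assumption \ref{A4} holds on an open and dense set of pairs $(A,B)$. All four assumptions are in force, except in Examples \ref{Ex1} and \ref{Ex2}.

Let $P\succeq0$ be the stabilizing solution of the Riccati equation for $(A,B,U_2)$, let $K$ be its gain, and let $\Lambda:=R+B^TPB$ \cite{Lancaster}. Thus
\begin{equation}
U_2(x,u)+(Ax+Bu)^TP(Ax+Bu)-x^TPx=(u-Kx)^T\Lambda(u-Kx). \label{square}
\end{equation}
The matrix $A_c:=A+BK=(I+BR^{-1}B^TP)^{-1}(A+BK_0)$ is invertible, and its spectral radius $\rho$ lies in $(0,1)$.

\begin{Not}
Let $B_c:=B\Lambda^{-1/2}$, $\cC_k:=[A_c^{k-1}B_c,\dots,A_cB_c,B_c]$, and $G_k:=\cC_k\cC_k^T$. Fix $N$ with $G_N\succ0$, for instance $N=n$, and set
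\begin{equation}
c_N:=1-\lambda_{\max}\big(B_c^TG_{N+1}^{-1}B_c\big),\qquad p_N:=\frac{c_N}{1+c_N},\qquad \theta_N:=\big(1-p_N(1-\rho^2)\big)^{1/(N+1)}.
\end{equation}
\end{Not}

Since $G_{N+1}=B_cB_c^T+A_cG_NA_c^T\succ B_cB_c^T$, one has $c_N>0$ and hence $\theta_N<1$.

\section{ADP-based Solutions}
PI starts from an admissible $h^0$. Its \textit{policy evaluation} sets $V^i:=V_{h^i}$, and its \textit{policy update} selects
\begin{equation}
h^{i+1}(x)\in\argmin_{u\in\mathcal U(x)}\Big(U(x,u)+V^i\big(f(x,u)\big)\Big),\quad\forall x\in\mathcal X. \label{update}
\end{equation}
As in \cite{Heydari}, \cite{Bertsekas15} and \cite[Section III]{Granzotto}, the minima are assumed to be attained. Ties may be broken in any way. VI starts from $W^0:=V^0$ and sets $W^{i+1}(x):=\inf_u\big(U(x,u)+W^i(f(x,u))\big)$.

The analysis is carried out on the errors $e^i:=V^i-V^*$ and $w^i:=W^i-V^*$. Define the usual advantage function and its Bellman operator,
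$$
D(x,u):=U(x,u)+V^*\big(f(x,u)\big)-V^*(x)\ge0,\qquad Sg(x):=\inf_{u\in\mathcal U(x)}\Big(D(x,u)+g\big(f(x,u)\big)\Big).
$$
The operator $S$ is monotone, and $S^kg(x)$ is the infimum of $\sum_{t<k}D(x_t,u_t)+g(x_k)$ over the trajectories from $x$. One has $w^i=S^ie^0$. The update (\ref{update}) says that $h^{i+1}$ attains $Se^i$, and the evaluation gives
\begin{equation}
e^i(x)=D\big(x,h^i(x)\big)+e^i\Big(f\big(x,h^i(x)\big)\Big). \label{eval}
\end{equation}

\section{Convergence Analysis of Policy Iteration}
The question addressed in this section is how much the evaluation step gains when nothing is known about the regularity of $V^i$. Five lemmas are needed. The first is known \cite{Heydari}, \cite{Bertsekas15}. No constant or neighborhood in this section depends on $h^0$ or on the breaking of ties.

\begin{Lem}\label{L1}
Each $h^i$ is admissible and $0\le e^{i+1}\le Se^i\le e^i$. Consequently, $e^{i+k}\le S^ke^i$, $e^i\le w^i$, and $w^{i+1}\le w^i$.
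\end{Lem}
\textit{Proof}: By (\ref{eval}), $Se^i\le e^i$, that is, $U(x,h^{i+1}(x))+V^i(f(x,h^{i+1}(x)))\le V^i(x)$. Summing along a trajectory of $h^{i+1}$ and using $V^i\ge0$ gives $V^{i+1}\le V^i$. Inserting this in (\ref{eval}) for $i+1$ gives $e^{i+1}\le Se^i$. The rest follows from the monotonicity of $S$. \qed

\vspace{6pt}
A map is \textit{strictly differentiable} at the origin if its difference from a linear map has an arbitrarily small Lipschitz constant on sufficiently small balls. The next lemma combines a local regularity result of classical type, cf.\ \cite{Lukes}, with a normalization in the manner of the Morse lemma.

\begin{Lem}\label{L2}
The function $V^*$ is $C^2$ near the origin. There is a homeomorphism $(x,u)\mapsto(x,v)$ between neighborhoods of the origin, fixing the origin, under which
$$D(x,u)=|v|^2,\qquad f(x,u)=F(x,v),$$
and $F$ is strictly differentiable at the origin with linear part $A_cx+B_cv$.
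\end{Lem}
\textit{Proof}: Write $u_k=Kx_k+s_k$. The state equation is a $C^2$ equation for $(x_k)\in l^2$, with parameters $(x_0,s)\in\mathbb R^n\times l^2$ near zero. Its linearization in $(x_k)$ is invertible because $\rho<1$. By the implicit function theorem, the trajectory and its cost $J(x_0,s)$ are $C^2$ near zero. By (\ref{square}), the second-order Taylor polynomial of $J$ is $x_0^TPx_0+\sum_ks_k^T\Lambda s_k$. Hence $J$ is uniformly convex in $s$ on a small ball. The implicit function theorem, applied to $\nabla_sJ=0$, shows that its minimizer $s^*(x_0)$ in that ball is $C^1$, with zero value and zero derivative at $x_0=0$.

This minimizer is global for small $x_0$. Consider any trajectory of cost $J\le J(x_0,0)\le C|x_0|^2$. By Assumption \ref{A2}(a), it stays in a region where the Taylor remainders of $f$ and $U$ are at most $\eta|(x,u)|$ and $\eta|(x,u)|^2$, with $\eta$ as small as desired. Choose $Y$ such that $A+BK_0-YH$ is stable, and write
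$$x_{k+1}=(A+BK_0-YH)x_k+YHx_k+B(u_k-K_0x_k)+\text{remainder}.$$
It follows that $Z_T:=\sum_{k\le T}|(x_k,u_k)|^2$ satisfies $Z_T\le C(|x_0|^2+J+\eta Z_T)$, with $C$ independent of $T$ and of $\eta\le1$. For small $\eta$ this gives $Z_\infty\le C|x_0|^2$, so $s$ lies in the ball.

Therefore $V^*(x)=J(x,s^*(x))$, and $\nabla V^*(x)=\nabla_xJ(x,s^*(x))$ is $C^1$, with derivative $2P$ at zero. The $C^1$ function $h^*(x):=Kx+s_0^*(x)$ satisfies $D(x,h^*(x))=0$. Since $D\ge0$, the gradient of $D$ also vanishes on the graph of $h^*$. The quadratic part of the $C^2$ function $D$ is (\ref{square}). Hence $\tilde D(x,y):=D(x,h^*(x)+\Lambda^{-1/2}y)$ satisfies
$$\tilde D(x,0)=0,\qquad \nabla\tilde D(x,y)=(0,2y)+o(1)|y|\quad\text{as }(x,y)\to0.$$
Writing $\tilde D=|y|^2(1+\tau)$ for $y\ne0$, one obtains $\tau=o(1)$ and $|y||\nabla\tau|=o(1)$. Set $v:=y\sqrt{1+\tau}$, and $v:=0$ for $y=0$. The function $v-y$ is continuous, vanishes on $\{y=0\}$, and has derivative $o(1)$ elsewhere. So $(x,y)\mapsto(x,v)$ is strictly differentiable at the origin, with the identity as its linear part. It therefore has a local inverse with the same property, and the claims follow. \qed

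\vspace{6pt}
In these coordinates the optimal closed loop is $\phi(x):=F(x,0)$, and a deviation $v$ from it costs $|v|^2$. In particular, $Sg\le g\circ\phi$ near the origin. Fix any $\sigma\in(\rho,1)$. After a linear change of the state coordinates, which leaves $c_N$ unchanged, there is $b\ge1$ such that
\begin{equation}
|F(x,v)-F(x',v')|\le\sigma|x-x'|+b|v-v'| \label{lip}
\end{equation}
near the origin. The following \textit{localization property} will be used repeatedly.

\begin{quote}
If $|x_0|$ and $\sum_{t<k}D(x_t,u_t)+e^i(x_k)$ are small enough, then $x_0,\dots,x_k$ and $u_0,\dots,u_{k-1}$ lie in any prescribed neighborhoods of zero. The threshold is independent of $k$, $i$ and $h^0$.
\end{quote}

To see this, continue the trajectory with $h^i$. Its total cost is $V^*(x_0)+\sum_{t<k}D(x_t,u_t)+e^i(x_k)$, so Assumption \ref{A2}(a) applies.

Let $\Phi_k(x,\bv)$ be the state reached from $x$ with the controls $\bv=(v_0,\dots,v_{k-1})$. For $k\ge N$, let $\Pi_k:=\cC_k^TG_k^{-1}\cC_k$, which is an orthogonal projection.

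\begin{Lem}\label{L3}
Fix $k\ge N$, $\eta>0$ and $c\in(0,c_N)$. The following hold for all sufficiently small $x$, $z$, $\bv$ and $v$.

(a) There is $\bv'$ with $\Phi_k(x,\bv')=z$ and $|\bv'-\bv|\le C|z-\Phi_k(x,\bv)|$.

(b) There is $\bv'$ with $\Phi_k(x,\bv')=\Phi_k(x,\bv)$ and $|\bv'|\le|\Pi_k\bv|+\eta|\bv|$.

(c) There is $\bv'$ with $\Phi_{N+1}(x,\bv')=F(\phi^N(x),v)$ and $|\bv'|^2\le(1-c)|v|^2$.
\end{Lem}
\textit{Proof}: The map $\Phi_k$ is strictly differentiable at the origin, with linear part $A_c^kx+\cC_k\bv$. Part (a) is the argument of Graves \cite{Graves}. The map $\zeta\mapsto\zeta+z-\Phi_k(x,\bv+\cC_k^TG_k^{-1}\zeta)$ is a $\frac12$-contraction of the ball $|\zeta|\le2|z-\Phi_k(x,\bv)|$ into itself, and its fixed point gives $\bv'$.

Since $\cC_k\Pi_k=\cC_k$, one has $|\Phi_k(x,\bv)-\Phi_k(x,\Pi_k\bv)|=o(1)|\bv|$. Correcting $\Pi_k\bv$ by (a) proves (b). For (c), apply (b) with $k=N+1$, $\bv=(0,\dots,0,v)$ and small $\eta$, noting that $|\Pi_{N+1}\bv|^2=v^TB_c^TG_{N+1}^{-1}B_cv\le(1-c_N)|v|^2$. \qed

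\vspace{6pt}
Part (c) says that a fixed fraction of the cost of a sudden deviation can be saved by starting it $N$ steps earlier. The end point is matched exactly, so the saving holds for any terminal cost, continuous or not.

\begin{Lem}\label{L4}
There are a ball $\cN\subset\Omega$ centered at the origin and a constant $\Gamma$ such that, with $\gamma_i:=\Gamma\sigma^i$, the following hold for $i\ge N$ and $x,x'\in\cN$.

(a) $\big|\sqrt{w^i(x)}-\sqrt{w^i(x')}\big|\le\gamma_i|x-x'|/b$.

(b) $w^{i+1}(x)\le w^i(\phi(x))\le(1+\gamma_i^2)w^{i+1}(x)$.

(c) The pair $(x,h^i(x))$ lies in the region where (\ref{lip}) holds, its coordinate $v$ satisfies $|v|\le\gamma_i|x|/b$, and $|F(x,v)|\le(\sigma+\gamma_i)|x|$.
\end{Lem}
\textit{Proof}: Steering $x$ to the origin by Lemma \ref{L3}(a) and using $e^0(0)=0$ gives $w^i(x)\le w^N(x)\le C|x|^2$ for small $x$. By localization, the trajectories that nearly attain $w^i(x)=S^ie^0(x)$ stay close to the origin. Take one, with controls $\bv$ and end point $z$, and apply its first $i-N$ controls from $x'$. By (\ref{lip}), the two states are then within $\sigma^{i-N}|x-x'|$ of each other. Correcting the last $N$ controls by Lemma \ref{L3}(a) yields $\bv'$ that leads from $x'$ to $z$, with $|\bv'-\bv|\le C\sigma^i|x-x'|$. Hence
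$$\sqrt{w^i(x')}\le\sqrt{|\bv'|^2+e^0(z)}\le\sqrt{|\bv|^2+e^0(z)}+C\sigma^i|x-x'|.$$
Taking the infimum and exchanging $x$ and $x'$ proves (a) on some ball.

The first inequality of (b) is $Sw^i\le w^i\circ\phi$. For the second, take $\cN$ so small that, by localization, $F(x,v)$ lies in the ball just obtained whenever $x\in\cN$ and $v$ nearly attains $Sw^i(x)$. By (a), (\ref{lip}) and the Cauchy--Schwarz inequality,
$$w^i(\phi(x))\le\Big(\sqrt{w^i(F(x,v))}+\gamma_i|v|\Big)^2\le(1+\gamma_i^2)\Big(|v|^2+w^i(F(x,v))\Big),$$
which gives (b). Finally, $e^i(x)\le w^i(x)\le\gamma_i^2|x|^2/b^2$ by (a). Together with (\ref{eval}), localization and (\ref{lip}), this gives (c). \qed

\vspace{6pt}
The ball $\cN$ is invariant under $\phi$, and it may be replaced by any smaller ball. The next lemma is the central step.

\begin{Lem}\label{L5}
Let $0<p<p_N$. There is $d>0$ such that the following holds if $\cN$ is small enough. For $i\ge N$ and $x\in\cN$, let $y:=\phi^N(x)$, let $v$ be the coordinate of $h^{i+1}(y)$, and let $z:=F(y,v)$. Then
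\begin{equation}
e^{i+N+1}(x)\le(1-p)\,e^i(\phi(y))+p\,e^i(\phi(z))-d|v|^2. \label{key}
\end{equation}
\end{Lem}
\textit{Proof}: Choose $c<c_N$ with $d:=(1-p)c-p>0$. By Lemma \ref{L1} and (\ref{eval}),
\begin{equation}
e^{i+N+1}(x)\le S^Ne^{i+1}(x)\le e^{i+1}(y)=|v|^2+e^{i+1}(z)\le|v|^2+e^i(\phi(z)). \label{first}
\end{equation}
By Lemmas \ref{L1} and \ref{L3}(c), and because $v$ attains $Se^i(y)$,
\begin{equation}
e^{i+N+1}(x)\le S^{N+1}e^i(x)\le(1-c)|v|^2+e^i(z)=Se^i(y)-c|v|^2\le e^i(\phi(y))-c|v|^2. \label{second}
\end{equation}
Add $p$ times (\ref{first}) to $1-p$ times (\ref{second}). \qed

\vspace{6pt}
The argument behind (\ref{known}) gives only $e^{i+N+1}(x)\le e^i(\phi(y))$. If the new policy is nearly optimal at $y$, then (\ref{first}) gains a whole time step over this bound. If it is not, then (\ref{second}) gains a fixed fraction of the cost of its deviation. Iterating the lemma gives the main estimate.

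\begin{Thm}\label{ThmBin}
Let $0<p<p_N$ and $0<\epsilon\le1$. There are a ball $\cN$ centered at the origin and an integer $i_0$ such that, for every admissible $h^0$, every $i\ge i_0$ and every $x\in\cN$,
\begin{equation}
V^i(x)-V^*(x)\le(1+\epsilon)\sum_{k=0}^q\binom qk p^k(1-p)^{q-k}\big(W^{i+k}(x)-V^*(x)\big),\qquad q:=\Big\lfloor\frac{i-i_0}{N+1}\Big\rfloor. \label{binom}
\end{equation}
\end{Thm}
\textit{Proof}: Take $\cN$ and $d$ from Lemma \ref{L5}. Choose $i_0\ge N$ such that
$$\sigma+\gamma_{i_0}\le1,\qquad4\gamma_{i_0}\le d,\qquad\prod_{j\ge i_0}(1+\gamma_j)^{N+3}\le1+\epsilon.$$
Let $g_i(x)$ denote the sum in (\ref{binom}), and let $M_i:=\prod_{i_0\le j<i}(1+\gamma_j)^{N+3}\le1+\epsilon$. It suffices to show that $e^i\le M_ig_i$ on $\cN$. For $i_0\le i\le i_0+N$ this follows from $e^i\le w^i$.

Suppose that it holds for $i$, and use the notation of Lemma \ref{L5}. Lemma \ref{L4}(c) gives $z\in\cN$, and (\ref{lip}) gives $|\phi(z)-\phi^2(y)|\le b|v|$. Apply Lemma \ref{L4}(a) to each $w^{i+k}$, together with $(s+\gamma t)^2\le(1+\gamma)(s^2+\gamma t^2)$. Since the binomial weights sum to one,
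$$g_i(\phi(z))\le(1+\gamma_i)\big(g_i(\phi^2(y))+\gamma_i|v|^2\big).$$
Insert this and the induction hypothesis in (\ref{key}). The coefficient of $|v|^2$ is at most $4\gamma_i-d\le0$, so
$$e^{i+N+1}(x)\le M_i(1+\gamma_i)\Big((1-p)\,g_i(\phi^{N+1}(x))+p\,g_i(\phi^{N+2}(x))\Big).$$
By Lemma \ref{L4}(b), $w^{i+k}(\phi^t(x))\le(1+\gamma_i)^{N+2}w^{i+k+t}(x)$ for $t\le N+2$. Pascal's rule now gives
$$e^{i+N+1}\le M_i(1+\gamma_i)^{N+3}g_{i+N+1}\le M_{i+N+1}\,g_{i+N+1}\quad\text{on }\cN,$$
which completes the induction. \qed

\vspace{6pt}
It remains to pass from $\cN$ to the whole domain of interest.

\begin{Thm}\label{ThmRate}
PI converges monotonically and uniformly to $V^*$ in $\Omega$. For each $\theta\in(\theta_N,1)$ there are $C$ and $i_1$ such that, for every admissible $h^0$ and every $i\ge i_1$,
\begin{equation}
\|V^i-V^*\|\le C(\theta\rho^2)^i. \label{rate}
\end{equation}
Moreover, for every optimal trajectory $(x_k^*)$ from a point $x\in\Omega$,
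\begin{equation}
V^i(x)-V^*(x)\le C\theta^i|x_i^*|^2. \label{point}
\end{equation}
\end{Thm}
\textit{Proof}: Choose $\sigma>\rho$ and $p<p_N$ such that $\bar\theta:=(1-p+p\sigma^2)^{1/(N+1)}$ satisfies $\bar\theta\sigma^2\le\theta\rho^2$. Since $A_c$ is invertible, one may assume that $|x|\le C|\phi(x)|$ on $\cN$. By Lemma \ref{L4},
$$w^{i+k}(x)\le w^N(\phi^{i+k-N}(x))\le C\sigma^{2k}|\phi^i(x)|^2,\quad\forall x\in\cN,\ i\ge N.$$
Theorem \ref{ThmBin} therefore gives
\begin{equation}
e^i(x)\le C\bar\theta^{\,i}|\phi^i(x)|^2,\quad\forall x\in\cN,\ i\ge i_0. \label{local}
\end{equation}

Let $x\in\Omega$ and $0<\delta\le1$, and take a trajectory from $x$ of cost at most $V^*(x)+\delta$. By Assumptions \ref{A1} and \ref{A2}(b), it enters $\cN$ at some time $k\le L$, with $L$ independent of $x$ and $\delta$. The values of $D$ along it sum to at most $\delta$. Hence $e^i(x)\le S^ke^{i-k}(x)\le\delta+e^{i-L}(x_k)$, and the same holds for $w^i$. Letting $\delta\to0$,
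\begin{equation}
\|e^i\|\le\sup_\cN e^{i-L},\qquad\|w^i\|\le\sup_\cN w^{i-L},\qquad\forall i\ge L. \label{global}
\end{equation}
Now (\ref{rate}) follows from (\ref{local}). Along an optimal trajectory $D$ vanishes, so by localization the trajectory follows $\phi$ once it is in $\cN$. Then $e^i(x)\le e^{i-k}(x_k^*)$ and (\ref{local}) give (\ref{point}). \qed

\section{Comparison between Policy and Value Iterations}
Theorem \ref{ThmRate} concerns the worst initial policy. This section compares the two schemes from one and the same initial policy, through the rates
$$r_{PI}:=\limsup_{i\to\infty}\|V^i-V^*\|^{1/i},\qquad r_{VI}:=\limsup_{i\to\infty}\|W^i-V^*\|^{1/i}.$$
The comparison in \cite[Theorem 4]{Heydari} gives $r_{PI}\le r_{VI}$.

\begin{Thm}\label{ThmComp}
Let $h^0$ be any admissible policy.

(a) One has $r_{VI}\le\rho^2$ and
$$r_{PI}\le r_{VI}\big(1-p_N(1-r_{VI})\big)^{1/(N+1)}\le\theta_N\,r_{VI}.$$

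(b) For $0<\kappa<p_N/(N+1)$ there is $\vartheta<1$ such that, on a fixed neighborhood of the origin and for all large $i$,
$$V^i-V^*\le2\big(W^{\lfloor(1+\kappa)i\rfloor}-V^*\big)+\vartheta^i(W^i-V^*).$$

(c) Suppose that $V^0(x)-V^*(x)\ge\alpha|x|^2$ near the origin for some $\alpha>0$. Then $r_{VI}=\rho^2$. Moreover, for $\theta\in(\theta_N,1)$, on a fixed neighborhood of the origin and for all large $i$,
$$V^i-V^*\le C\theta^i(W^i-V^*).$$
\end{Thm}
\textit{Proof}: (a) Lemma \ref{L4}(a) and (\ref{global}) give $r_{VI}\le\sigma^2$ for every $\sigma>\rho$. For $r\in(r_{VI},1)$ one has $\|w^j\|\le Cr^j$, so (\ref{binom}) gives $\sup_\cN e^i\le Cr^i(1-p+pr)^q$. Apply (\ref{global}), and let $r\to r_{VI}$ and $p\to p_N$.

(b) Choose $p\in(\kappa(N+1),p_N)$. By Hoeffding's inequality, the terms of (\ref{binom}) with $k<\kappa i$ have a total weight that is exponentially small in $i$. Bound $w^{i+k}$ by $w^i$ in those terms, and by $w^{\lfloor(1+\kappa)i\rfloor}$ in the others.

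(c) For small $x$, a trajectory that nearly attains $w^N(x)$ stays near the origin. By (\ref{lip}), its end point satisfies $|\phi^N(x)|\le|x_N|+C|\bv|$. Hence $|\phi^N(x)|^2\le Cw^N(x)$. Since $\prod_i(1+\gamma_i^2)<\infty$, Lemma \ref{L4}(b) extends this to $|\phi^i(x)|^2\le Cw^i(x)$ for all $i\ge N$. With (\ref{local}), this proves the displayed inequality.

To obtain $r_{VI}\ge\rho^2$, write $x=\xi_1+\xi_2$, where $\xi_1$ belongs to the eigenvalues of $A_c$ of modulus $\rho$, and $\xi_2$ to the others. For small $\eta>0$, choose norms with $|A_c\xi_1|\ge(\rho-\eta)|\xi_1|$ and $|A_c\xi_2|\le(\rho-3\eta)|\xi_2|$. Near the origin, both components of $\phi(x)-A_cx$ have norm at most $\eta\max(|\xi_1|,|\xi_2|)$. There $\phi$ preserves the cone $|\xi_2|\le|\xi_1|$, and within the cone it multiplies $|\xi_1|$ by at least $\rho-2\eta$. Hence $r_{VI}\ge(\rho-2\eta)^2$. \qed

\vspace{6pt}
Part (b) says that $i$ iterations of PI are worth $(1+\kappa)i$ iterations of VI, up to a constant factor and an exponentially small remainder. For a scalar system, $N=1$ and $p_1=\rho^2/(1+2\rho^2)$. The bound on $\kappa$ then tends to $1/6$ as $\rho\to1$, so the gain persists for slow closed loops.

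Two examples show that both halves of Assumption \ref{A4} are needed. Each satisfies Assumptions \ref{A1}--\ref{A3}.

\begin{Ex}[Invertible but not controllable]\label{Ex1}
Let $\mathcal X=\Omega=\mathcal U(x)=[-\frac12,\frac12]$, $f=\frac x2-u^2$, and $U=\frac34x^2+u^2(1+x-u^2)$. The utility is positive definite and equals $x^2-f^2+u^2$, so $V^*=x^2$ and $D=u^2$. Let $\epsilon_i:=2^{-i-3}$. Put $g_i(x):=0$ for $x\le0$, and
$$g_i(x):=2^{-t}\max(\epsilon_i-s,0)\quad\text{for }x=2^{-t}(1-s),\quad 0\le s<\tfrac12,\quad t=1,2,\dots$$
Let $h^i:=\sqrt{g_i}$. If $s<\epsilon_i$, this policy leads to $x^+=2^{-t-1}(1-(2\epsilon_i-s))$, which lies in the zero set of $g_i$. That set is invariant under halving, so $e^i=g_i$.

The function $g_i(x)-x$ is nonincreasing. Hence $S(ag_i)(x)=ag_i(x/2)=ag_i(x)/2$ for $0\le a\le1$, and $u=0$ attains the minimum. For $i\ge1$ and $s<\epsilon_i$, one also has $g_i(x)+g_{i-1}(x^+)=2^{-t-1}(2\epsilon_i-s)=g_{i-1}(x/2)$. So $(h^i)$ is a run of PI, and $w^i=2^{-i}g_0$. It follows that $V^i(2^{-t})=W^i(2^{-t})$ for all $i$ and $t$, and $r_{PI}=r_{VI}=\frac12$.
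\end{Ex}

The second example, as well as Theorem \ref{ThmLow}, is built on the unconstrained scalar problem
\begin{equation}
f(x,u)=x+u,\qquad U(x,u)=(1-\rho)^2x^2+\rho u^2,\qquad0<\rho<1. \label{scalar}
\end{equation}
Here $V^*=(1-\rho)x^2$. With $v=u+(1-\rho)x$, one has $D=v^2$ and $f=\rho x+v$ globally.

\begin{Ex}[Controllable but not invertible]\label{Ex2}
Call the state of (\ref{scalar}) $\xi$, and add a second state with $\zeta^+=u_2$ and utility $(\zeta^2+u_2^2)/2$. Then $D=(\xi^+-\rho\xi)^2+(\zeta^+)^2$. Starting from $s_{-1}=0$ and $\nu_{-1}=1$, define
$$t_i:=\frac{\rho^2}{(1+s_{i-1})^2},\qquad\nu_i:=t_i\nu_{i-1},\qquad s_i:=\frac{t_i(s_{i-1}^2+\nu_{i-1})}{1-t_i},\qquad Z_i:=\{\zeta=\sqrt{\nu_i}\,\xi\}.$$
Let $h^i$ select $\xi^+=\rho\xi/(1+s_{i-1})$, with $\zeta^+=0$ on $Z_i$ and $\zeta^+=\sqrt{\nu_{i-1}}\,\xi^+$ off $Z_i$. Since $0<\nu_i<\nu_{i-1}$, no successor of a state with $\xi\ne0$ lies on $Z_i$. Summing $D$ gives $e^i=s_i\xi^2$ off $Z_i$ and $e^i=(s_i-\nu_i)\xi^2$ on $Z_i$.

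The minimum of $\zeta^2+e^i(\xi,\zeta)$ over $\zeta$ is therefore $s_i\xi^2$, attained both at $\zeta=0$ and on $Z_i$. Minimizing over $\xi^+$ shows that $h^{i+1}$ satisfies (\ref{update}). One has $e^i\le w^i\le s_0\rho^{2i}\xi^2$, so $\sum_is_i<\infty$. Hence $s_i\ge\nu_i\ge\rho^{2i}/C$, and $r_{PI}=r_{VI}=\rho^2$.
\end{Ex}

\section{Convergence Analysis of Multi-step Look-ahead Policy Iteration}
In multi-step look-ahead policy iteration (MLPI), the new policy applies an optimal first control of the $\ell$-step problem with terminal cost $V^i$. Equivalently,
\begin{equation}
h^{i+1}(x)\in\argmin_{u\in\mathcal U(x)}\Big(D(x,u)+S^{\ell-1}e^i\big(f(x,u)\big)\Big),\quad\forall x\in\mathcal X, \label{ml}
\end{equation}
and $\ell=1$ is PI. Write $r_\ell:=\limsup_i\|e^i\|^{1/i}$ for a run of MLPI.

The proof of Lemma \ref{L1}, with the summation applied to $V^*+S^{\ell-1}e^i$ in place of $V^i$, gives $e^{i+1}\le S^\ell e^i\le Se^i$. Thus Lemmas \ref{L1} and \ref{L4}, localization and (\ref{global}) remain valid. It also follows that $e^i\le w^{\ell i}$ and $r_\ell\le\rho^{2\ell}$, which is the counterpart of the discounted rate in \cite{Efroni}. For linear-quadratic problems with a quadratic terminal cost, a look-ahead is a Newton step taken after $\ell-1$ steps of VI \cite{Bertsekas24}, which doubles the exponent. The next theorem shows that the doubling survives without any regularity of the terminal cost.

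\begin{Thm}\label{ThmML}
For every admissible $h^0$ and every $\ell\ge1$, with $M:=\lceil N/\ell\rceil$,
\begin{equation}
r_\ell\le\rho^{2\ell}\big(1-p_N(1-\rho^2)\big)^{1/(M+1)}. \label{ml1}
\end{equation}
If $\ell\ge N$, then also
\begin{equation}
r_\ell\le\frac{\beta_\ell}{1-\rho^2},\qquad\text{where }\beta_\ell:=\rho^{2\ell}\chi_\ell,\quad\chi_\ell:=\lambda_{\max}\Big((A_c^{\ell-1}B_c)^TG_\ell^{-1}A_c^{\ell-1}B_c\Big). \label{ml2}
\end{equation}
In particular, $r_\ell\le\rho^{4\ell-o(\ell)}$ as $\ell\to\infty$, uniformly in $h^0$.
\end{Thm}
\textit{Proof}: Let $\mu_i:=\sup_{x\in\cN\setminus\{0\}}e^i(x)/|x|^2$. This sequence is nonincreasing, and it is finite for $i\ge N$. By (\ref{global}), $r_\ell\le\limsup_i\mu_i^{1/i}$. Take $i\ge N$ so large that $\sigma+\gamma_i<1$.

For $x\in\cN$, let $y:=\phi^{\ell M}(x)$, let $v$ be the coordinate of $h^{i+1}(y)$, and let $z:=F(y,v)$. Take $p$ and $c$ as in Lemma \ref{L5}, and apply Lemma \ref{L3}(c) at $\phi^{\ell M-N}(x)$. The estimates (\ref{first}) and (\ref{second}) become
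\begin{align*}
e^{i+M+1}(x)&\le e^{i+1}(y)\le|v|^2+e^i(\phi^\ell(z)),\\
e^{i+M+1}(x)&\le S^{\ell M+1}S^{\ell-1}e^i(x)\le(1-c)|v|^2+S^{\ell-1}e^i(z)\le e^i(\phi^\ell(y))-c|v|^2.
\end{align*}
Combining them with the weights $p$ and $1-p$, and using Lemma \ref{L4}(c),
$$\mu_{i+M+1}\le\sigma^{2\ell(M+1)}\big(1-p+p(\sigma+\gamma_i)^2\big)\mu_i.$$
Letting $i\to\infty$, and then $\sigma\to\rho$ and $p\to p_N$, proves (\ref{ml1}).

Now let $\ell\ge N$ and $0<\eta\le1$, and take $\cN$ small accordingly. For $x\in\cN$, let $v_0$ be the coordinate of $h^{i+1}(x)$. By (\ref{ml}) and localization, for every small $\delta>0$ there is a small $\bv=(v_0,\dots,v_{\ell-1})$ with
$$|\bv|^2+e^i(\Phi_\ell(x,\bv))\le S^\ell e^i(x)+\delta.$$
Comparison with the sequence of Lemma \ref{L3}(b), which has the same end point, gives $|\bv|^2\le(|\Pi_\ell\bv|+\eta|\bv|)^2+\delta$. Hence $|\bv-\Pi_\ell\bv|^2\le3\eta|\bv|^2+\delta$. The first diagonal block of the projection $\Pi_\ell$ has norm $\chi_\ell$, so the first block of $\Pi_\ell\bv$ has norm at most $\sqrt{\chi_\ell}\,|\bv|$. Letting $\delta\to0$,
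$$|v_0|^2\le\big(\sqrt{\chi_\ell}+\sqrt{3\eta}\big)^2S^\ell e^i(x)\le\big(\sqrt{\chi_\ell}+\sqrt{3\eta}\big)^2\sigma^{2\ell}\mu_i|x|^2.$$
By (\ref{eval}) and Lemma \ref{L4}(c),
$$\mu_{i+1}\le\big(\sqrt{\chi_\ell}+\sqrt{3\eta}\big)^2\sigma^{2\ell}\mu_i+(\sigma+\gamma_i)^2\mu_{i+1}.$$
Solve for $\mu_{i+1}$, let $i\to\infty$, and then let $\eta\to0$ and $\sigma\to\rho$. This proves (\ref{ml2}). The last claim follows from $G_\ell\succeq G_N$ and Gelfand's formula for $\rho$. \qed

\vspace{6pt}
The final theorem shows how far these rates can be improved, also for $\ell=1$.

\begin{Thm}\label{ThmLow}
Consider (\ref{scalar}) with $\Omega=[-1,1]$, so that $G:=G_\ell=\sum_{k<\ell}\rho^{2k}$ and $\beta:=\beta_\ell=\rho^{4\ell-2}/G$. If $\beta\le1/100$, then there are an admissible $h^0$ and a run of MLPI with
$$r_\ell\ge\beta\big(1-2\sqrt\beta\big)^2.$$
\end{Thm}
\textit{Proof}: The cheapest $\ell$-step transfer from $x$ to $y$ has $\sum_kv_k^2=(y-\rho^\ell x)^2/G$ and first control $v_0=\rho^{\ell-1}(y-\rho^\ell x)/G$. Write $x=\rho^tz$ and $y=\rho^{t+\ell}z'$, and let $g_t^i(z):=G\rho^{-2t}e^i(\rho^tz)$. The update (\ref{ml}) then amounts to choosing a target
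\begin{equation}
z'\in\argmin_{z'\in\mathbb R}\big((z'-z)^2+g^i_{t+\ell}(z')\big). \label{prox}
\end{equation}
The successor of $x$ is $\rho^{t+1}(z+\chi_\ell(z'-z))$, where $0<\chi_\ell\le1$. If $e^{i+1}$ vanishes at the successor, then
\begin{equation}
g_t^{i+1}(z)=\beta(z'-z)^2. \label{front}
\end{equation}

\textit{The initial policy.} Choose disjoint intervals $I_k=[a_k,a_k+L_k]\subset(\rho,1)$, $k\ge1$, with $L_k$ proportional to $k^{-2}$. In the interior of $\rho^{\ell k}I_k$, let $h^0$ apply the first control for the target $z'=a_k+L_k$, with $t=\ell k$. Elsewhere let $v=0$. Each trajectory has at most one nonzero $v$. So $e^0(x)\le x^2$, and $h^0$ is admissible. The function $e^0$ is lower semicontinuous, since it is continuous on an open set and zero off it.

\textit{The run.} Suppose that $e^i$ is lower semicontinuous. The minimum in (\ref{prox}) is then attained, and its value is upper semicontinuous in $z$. Hence the set of minimizers in (\ref{ml}) is nonempty, is locally bounded, and has a closed graph. Following the selection idea of \cite[Section IV]{Granzotto}, let $V(x)$ be the least cost of a trajectory from $x$ that uses only such minimizers. By a diagonal argument and Fatou's lemma, this least cost is attained and $V$ is lower semicontinuous. Let $h^{i+1}(x)$ be the first control of a cheapest such trajectory. Summation along $h^{i+1}$ gives $V^{i+1}\le V$, and so $V^{i+1}=V$. The run is therefore defined for all $i$.

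\textit{Reduction to one interval.} Fix $k$, and put $g_i:=g^i_{\ell(k-i)}$ for $0\le i\le k$. Since $e^i(x)\le e^0(\rho^{\ell i}x)$, the error $e^i$ vanishes on $\rho^tI_k$ for $t>\ell(k-i)$. It also vanishes at the end points of every $\rho^tI_k$, so a point of $I_k$ has all its targets in $I_k$. Thus on $I_k$ the function $g_{i+1}$ is obtained from $g_i$ by (\ref{prox}) and (\ref{front}), and a tie is resolved in favor of the nearer target.

Say that $g\ge0$ has an \textit{edge of size} $\lambda$ if there is a coordinate $s=\pm(z-z_0)/\lambda$ in which $I_k$ contains $[0,\frac12]$ and $\hat g:=g/\lambda^2$ satisfies
$$\hat g(s)=\beta(1-s)^2\ \text{ on }(0,\tfrac12],\qquad\hat g(0)\le2\beta^2,\qquad\hat g(s)\ge\hat g(0)-\beta^2|s|\ \text{ on }[-\tfrac12,0].$$
The function $g_0$ has an edge of size $L_k$ at $z_0=a_k$.

\textit{Reproduction of the edge.} Suppose that $i<k$ and that $g_i$ has an edge of size $\lambda$. For $0.4\sqrt\beta\le s\le1.5\sqrt\beta$, minimize $(s'-s)^2+\hat g_i(s')$ over three ranges.
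\begin{itemize}
\item On $[-\frac12,0]$ the only minimizer is $s'=0$, because $2s>\beta^2$. The value is $s^2+\hat g_i(0)$.
\item On $(0,\frac12]$ the minimizer is $s'=(s+\beta)/(1+\beta)$. The value is $\beta(1-s)^2/(1+\beta)<\beta$.
\item For $|s'|>\frac12$ the objective exceeds $0.35^2>\beta$.
\end{itemize}
The first value minus the second increases with $s$. It is positive at $s=\sqrt\beta$, and it is at most $\beta(7\beta-2\sqrt\beta)<0$ at $s=\sqrt\beta(1-2\sqrt\beta)$. So it vanishes at a point $s_*$ between these two, and $s_*\ge0.8\sqrt\beta$. At $s_*$ the second target is the nearer one. Therefore
$$\frac{g_{i+1}}{\lambda^2}=\beta s^2\ \text{ on }\Big[\frac{s_*}2,s_*\Big),\qquad\frac{g_{i+1}}{\lambda^2}=\frac{\beta^3(1-s)^2}{(1+\beta)^2}\ \text{ on }\Big[s_*,\frac{3s_*}2\Big].$$
In the coordinate $\tilde s=(s_*-s)/s_*$, the function $g_{i+1}/(s_*\lambda)^2$ equals $\beta(1-\tilde s)^2$ on $(0,\frac12]$. Its value at zero is at most $\beta^3/s_*^2\le2\beta^2$, and its slope on $[-\frac12,0]$ is at most $2\beta^3/s_*\le\beta^2$ in absolute value. Hence $g_{i+1}$ has an edge of size $s_*\lambda\ge\sqrt\beta(1-2\sqrt\beta)\lambda$.

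After $k$ steps, evaluating $g_k=Ge^k$ at $s=\frac12$ gives
$$\|e^k\|\ge\frac{\beta L_k^2}{4G}\Big(\beta\big(1-2\sqrt\beta\big)^2\Big)^k.$$
This holds for every $k$, and $L_k^{2/k}\to1$. \qed

\vspace{6pt}
For (\ref{scalar}), the worst-case rate thus lies between $\beta_\ell(1-2\sqrt{\beta_\ell})^2$ and $\beta_\ell/(1-\rho^2)$. For fixed $\rho$ and large $\ell$, both bounds are of order $\rho^{4\ell}$. For PI itself, with $\rho\le0.1$, the worst-case rate lies between $(1-2\rho)^2\rho^2$ and $\theta_1\rho^2$. Hence Theorem \ref{ThmRate} cannot be strengthened to superlinear convergence, even for a scalar linear-quadratic problem. Nor can $\theta_N$ be replaced by a constant below one that is independent of the problem.

\section{Conclusions}
Under local smoothness, nondegeneracy, controllability and invertibility at the origin, policy iteration was shown to have a rate of at most $\theta_N<1$ times that of value iteration, from every admissible initial policy and with no regularity of the iterates. The conclusion can fail without controllability or invertibility, and the convergence can be merely geometric. For a long look-ahead, the exponent of the worst-case rate is twice the one obtained by comparison with value iteration. The constant $\theta_N$ is not claimed to be optimal, and the exact worst-case rate for a fixed look-ahead remains open.

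\end{document}
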